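# Transferable Spectral Graph Filters Are Limits of Laplace-Transform-Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters that arise as Laplace transforms are known to be transferable between graphs with similar diffusion flows. We determine which other filters are. On undirected graphs, the worst-case error of a filter between arbitrarily similar graphs is exactly twice its uniform distance from the Laplace transform filters. Moreover, every filter agrees, up to its own transferability error, with a combination of boundedly many heat kernels. Smoothness is therefore not enough: the filter $\cos\log(1+\lambda)$ can nearly preserve a signal on one unweighted graph and nearly negate it on another, arbitrarily similar one. The proof constructs two graphs with almost identical diffusion flows on which one signal occupies two essentially disjoint sets of frequencies. On directed graphs, every filter that is continuous at zero and is not itself a Laplace transform has infinite worst-case error.

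## 1 Introduction

A transferability guarantee states that a model produces similar outputs on similar graphs. It is most useful when it depends on the model alone, since the graphs met at inference time are not known in advance.

The paper *Laplace-Transform-Filters render spectral Graph Neural Networks transferable* (Anonymous; henceforth [LTF]) gives such a guarantee. It calls two graphs similar if their diffusion flows stay close, and shows that superpositions of diffusion flows inherit this closeness. Koke et al. (2026) pursue related ideas for changes of resolution. The conclusion of [LTF] also asserts that other filters do not transfer, but its negative results concern polynomials and particular architectures under coarse-graining. We ask: **if a filter is transferable in diffusion distance, at any rate whatsoever, how close must it be to a Laplace transform?**

Other notions of similarity suggest that it need not be close. Integral Lipschitz filters, for which $|\lambda\psi'(\lambda)|$ is bounded, are the standard stable class for relative perturbations (Gama et al., 2020). For the distance $\|L-\tilde L\|$, uniform continuity of a scalar function implies uniform continuity of the matrix function, independently of dimension (Aleksandrov & Peller, 2010). We show that diffusion distance behaves differently.

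**Contributions:** We compute the limiting transferability error of every real filter exactly, through a converse to [LTF] that is uniform over all filters (Theorem 4.1). The main step is a probabilistic construction of graphs that exchange interlaced frequencies (Theorem 3.2). We then treat directed graphs, entire networks and unweighted graphs.

**Caveat:** These are worst-case statements about graphs on a common node set, and our examples are extremely large. On undirected graphs we determine the limit of the error, not the sharp rate of convergence to it. We do not treat the bidirectional similarity of [LTF].

## 2 Background: Graphs, Diffusion and Filters

**Graphs:** Graphs are finite, with node weights $\mu_i>0$ and edge weights $A_{ij}\ge0$. The Laplacian is
$$(Lx)_i=\mu_i^{-1}\sum_jA_{ij}(x_i-x_j).$$
Signal and operator norms are those of $\ell^2(\mu)$. Multiplying $\mu$ and $A$ by a common factor changes neither $L$ nor any operator norm. Unless stated otherwise, graphs are undirected and connected.

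**Diffusion distance:** For graphs with the same nodes and node weights, put
$$d(L,\tilde L)=\sup_{t\ge0}\|e^{-tL}-e^{-t\tilde L}\|.$$
This is the distance of Hammond et al. (2013), taken in operator norm as in [LTF].

**Filters:** A filter is any function $\psi:[0,\infty)\to\mathbb R$. We write $\|\psi\|_\infty=\sup_{\lambda>0}|\psi(\lambda)|$. A *Laplace transform filter* has the form
$$\phi(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\,d\nu(t)$$
for a finite signed measure $\nu$, which $\phi$ determines uniquely. We denote this class by $\mathcal L$ and call $\|\phi\|_{\mathcal L}=|\nu|((0,\infty))$ the *mass* of $\phi$. An atom at $t=0$ only adds a constant. Integrating the definition of $d$ gives the bound of [LTF, Theorem 4.4]:
$$\|\phi(L)-\phi(\tilde L)\|\le\|\phi\|_{\mathcal L}\,d(L,\tilde L).\tag{1}$$

## 3 How Much of the Spectrum Does Diffusion See?

### 3.1 The Transferability Error

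On one fixed graph, every continuous filter is continuous with respect to $d$. What distinguishes (1) is that it does not depend on the graph.

**Definition 3.1.** For $0<\varepsilon<1$, the **transferability error** of $\psi$ is
$$\omega_\psi(\varepsilon)=\sup\big\{\|\psi(L)-\psi(\tilde L)\| : d(L,\tilde L)<\varepsilon\big\},$$
with the supremum taken over graphs of all sizes. The filter is **transferable** if $\omega_\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

Both Laplacians have the constants as their kernel, so $\psi(0)$ plays no role. By (1),
$$\omega_\psi(\varepsilon)\le2\|\psi-\phi\|_\infty+\varepsilon\|\phi\|_{\mathcal L}\qquad\text{for all }\phi\in\mathcal L.\tag{2}$$
Our aim is to show that (2) accounts for all transferability.

### 3.2 Exchanging Interlaced Frequencies

Diffusion distance controls, roughly, how much of a signal's energy lies below each frequency. It gives no control over how that energy is divided between two long interlaced lists of frequencies, however far apart their entries are.

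**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, $n\ge3$ and*
$$0<\sigma_1<\tau_1<\dots<\sigma_n<\tau_n,$$
*and put $\Sigma=\{\sigma_1,\dots,\sigma_n\}$. There are two graphs on a common set of $N$ nodes of weight $1/N$, and a signal $g\perp\mathbb 1$ with $\|g\|=1$, such that:*

1. *$d(L,\tilde L)<\varepsilon$, and each nonzero eigenvalue of $L$ or $\tilde L$ is one of the $\sigma_k$ or $\tau_k$.*
2. *The spectral projections onto $\Sigma$ satisfy*
$$1_\Sigma(\tilde L)g=g,\qquad\|1_\Sigma(L)g\|^2\le\frac{C}{\varepsilon^2\log\log n}.$$
3. *At a uniformly random node, $g$ is distributed as a normalized sum of independent uniform signs.*

The proof is in Appendix B. The difficulty is that edge weights must stay nonnegative, so we cannot freely rotate eigenvectors.

Instead, nodes will be strings of signs and coins, and diffusion will erase a string from its end. Signs carry the frequencies $\sigma_k$ and coins carry the $\tau_k$. The second graph is obtained by occasionally negating a block of signs, as decided by a coin at the end of the block. Only blocks whose sum exceeds $\alpha$ standard deviations are eligible. Negating a fraction $q$ of the blocks then costs about $q$ in squared diffusion distance, but moves a fraction of order $\alpha^2q$ of the energy from signs to coins. Repeating this over many block lengths moves almost all of the energy at small total cost.

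## 4 Characterizing Transferable Filters

### 4.1 Single Filters on Undirected Graphs

Theorem 3.2 limits how often a filter with small error can oscillate. In Appendix C we turn this into our main result.

**Theorem 4.1.** *For all $\varepsilon,\delta\in(0,1)$ there is an integer $M=M(\varepsilon,\delta)$ such that every filter $\psi$ with $\omega_\psi(\varepsilon)<\infty$ admits an approximation*
$$\phi(\lambda)=\theta_0+\sum_{i=1}^M\theta_ie^{-t_i\lambda},\qquad t_i>0,$$
*with*
$$\|\psi-\phi\|_\infty\le\Big(\frac12+\delta\Big)\omega_\psi(\varepsilon),\qquad\sum_{i=1}^M|\theta_i|\le M\,\omega_\psi(\varepsilon).$$

No regularity of $\psi$ is assumed. The constant $1/2$ matches the constant $2$ in (2), which gives an exact formula.

**Corollary 4.2.**

1. *For every filter,*
$$\boxed{\ \lim_{\varepsilon\to0}\omega_\psi(\varepsilon)=2\inf_{\phi\in\mathcal L}\|\psi-\phi\|_\infty.\ }$$
2. *A filter is transferable if and only if it is continuous on $(0,\infty)$ and has finite limits at $0^+$ and at $\infty$.*
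3. *A family of filters satisfies $\sup_\psi\omega_\psi(\varepsilon)\to0$ if and only if, for each $\delta>0$, its members lie within $\delta$ of Laplace transform filters of uniformly bounded mass.*

*Proof.* Parts 1 and 3 combine (2) with Theorem 4.1. Elements of $\mathcal L$ extend continuously to $[0,\infty]$, and polynomials in $e^{-\lambda}$ are dense in $C[0,\infty]$. Hence part 1 implies part 2. ∎

### 4.2 Single Filters on Directed Graphs

Define $\omega^{\rm dir}_\psi$ as in Definition 3.1, but over all directed graphs whose Laplacians are diagonalizable with real spectrum. This spectrum is nonnegative, so $\psi(L)$ is defined for every filter. Here approximation no longer suffices, and (1) is sharp for each individual filter (Appendix D).

**Theorem 4.3.** *Let $\psi$ be continuous at $0$ and let $0<\varepsilon<1$. Then*
$$\omega^{\rm dir}_\psi(\varepsilon)=\begin{cases}\varepsilon\|\psi\|_{\mathcal L},&\psi\in\mathcal L,\\ \infty,&\psi\notin\mathcal L.\end{cases}$$

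### 4.3 The Network Level

As in [LTF], consider networks $\Phi$ with layers
$$X\mapsto\mathrm{ReLU}\Big(\sum_i\psi_i(L)XW_i+\mathbb 1b^\intercal\Big)$$
and the readout $\Omega(X)_j=\sum_u\mu_u|X_{uj}|$. Normalize the total node weight to one. The obstruction survives this permutation-invariant readout (Appendix E).

**Theorem 4.4.** *Let the finitely many basis functions $\psi_i$ be bounded, and continuous on $(0,\infty)$. The following are equivalent:*

1. *Every network over this basis satisfies*
$$\sup_{d(L,\tilde L)<\varepsilon,\ \|X\|\le1}\|\Omega\Phi(L,X)-\Omega\Phi(\tilde L,X)\|\to0\quad\text{as }\varepsilon\to0.$$
2. *Every $\psi_i$ is a uniform limit on $(0,\infty)$ of Laplace transform filters.*

## 5 Example Settings

### 5.1 Unweighted Graphs

Edge weights are not the cause of the obstruction. They can be removed by expanding nodes into cliques (Appendix F).

**Proposition 5.1.** *For filters continuous on $(0,\infty)$, Theorem 4.1 and Corollary 4.2 remain true if Definition 3.1 admits only connected simple graphs with unit edge and node weights.*

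### 5.2 Two Filters

**A smooth filter that does not transfer:** The filter $\psi(\lambda)=\cos\log(1+\lambda)$ satisfies $|\psi|,|\psi'|,|\lambda\psi'|\le1$. Its distance from $\mathcal L$ is $1$, because it oscillates between $\pm1$ at infinity. Hence $\omega_\psi(\varepsilon)=2$ for every $\varepsilon$, even on simple graphs. This is the largest error possible for a filter bounded by one.

**A transferable filter outside $\mathcal L$:** The filter $\max(1-\lambda,0)$ is transferable by Corollary 4.2. It is not analytic on $(0,\infty)$, so it is not a Laplace transform. Its error on directed graphs is infinite.

## 6 Conclusion

In diffusion distance, Laplace transforms account for all graph-independent transferability of spectral filters. This holds up to uniform approximation on undirected graphs. On directed graphs it holds without approximation, for filters continuous at zero.

We do not know whether $\log\log n$ is the right order in Theorem 3.2. Our directed examples have very unbalanced degrees, and the class of transferable filters on balanced directed graphs is left open.

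## A Further Discussion of Existing Approaches

**Close chains of projections (Davidson, 1988):** Two uniformly close chains of orthogonal projections need not be conjugate by a unitary close to the identity, because triangular truncation is unbounded. This is the Hilbert space precursor of Theorem 3.2. General projections do not give nonnegative edge weights, so we need chains of conditional expectations.

**Square variation (Taylor, 1972; Qian, 1998):** Selecting intervals on which a random walk moves unusually far increases its square variation by an iterated logarithm. Our choice of blocks borrows this idea.

**Other ingredients:** The graphs of Appendix B.1 are the hierarchical Laplacians studied by Bendikov et al. (2014). The last step of Appendix D is the classical duality argument for moment problems (see Widder, 1941). Clique expansion appears in the experiments of [LTF].

## B Proof of Theorem 3.2

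### B.1 Graphs from Nested Partitions

Equip a finite set with the uniform probability measure. Let $E_0,\dots,E_m$ be the conditional expectations of successively finer partitions, with $E_0$ the global mean and $E_m=I$. Given $0=\lambda_0<\lambda_1\le\dots\le\lambda_m$, put
$$L=\sum_{j=1}^m\lambda_j(E_j-E_{j-1})=\sum_{j=0}^{m-1}(\lambda_{j+1}-\lambda_j)(I-E_j).\tag{3}$$
Each $I-E_j$ is the Laplacian of a disjoint union of weighted cliques. So $L$ is a graph Laplacian, and the term $j=0$ makes the graph connected. Moreover,
$$e^{-tL}=\sum_{j<m}(e^{-t\lambda_j}-e^{-t\lambda_{j+1}})E_j+e^{-t\lambda_m}E_m$$
is a convex combination of the $E_j$. If $\tilde L$ is built from a second chain with the same $\lambda_j$, then
$$d(L,\tilde L)\le\max_j\|E_j-\tilde E_j\|.\tag{4}$$

### B.2 The Construction

We use three standard facts about a normalized sum $\xi$ of $k$ independent uniform signs:

- $\mathbb E\xi^4\le3$.
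- $\mathbb P(|\xi|>s)\le2e^{-s^2/2}$ (Hoeffding).
- Its distribution function is uniformly within $k^{-1/2}$ of the standard Gaussian one (Berry–Esseen).

**Parameters:** Fix an integer $\alpha\ge8/\varepsilon$ and put $\beta=\varepsilon^2/16$. Define
$$p(s)=\alpha^{-2}\big[\big(1-(|s|-\alpha-1)^2\big)_+\big]^2,\qquad F(s)=s\,(1-2p(s)).$$
The function $p$ is even and supported in $\alpha\le|s|\le\alpha+2$. It is $C^1$, with $0\le p\le\alpha^{-2}$, $|p'|\le2\alpha^{-2}$ and, almost everywhere, $|p''|\le8\alpha^{-2}$. Since $\alpha\ge8$, it follows that:

- $p$ is $1$-Lipschitz and has total variation at most $1$;
- $|2sp(s)|\le1$;
- $|F'|\le2$, and $F'$ is $3$-Lipschitz.

With $Z$ a standard Gaussian, put
$$q=\mathbb Ep(Z),\qquad r=\lceil10/q\rceil^4,\qquad\zeta=r^{-1/4}.$$
Then $e^{-C_0\alpha^2}\le q\le\alpha^{-2}\le\beta$ for an absolute constant $C_0$, and $\zeta\le q/10\le1/640$.

**Nodes:** Let $V_0=\{\pm1\}$ and $S_0(x)=x$. Recursively, let
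$$V_\ell=V_{\ell-1}^{\,r}\times\Big\{0,\frac1{k_\ell},\dots,\frac{k_\ell-1}{k_\ell}\Big\},\qquad S_\ell(x_1,\dots,x_r,c)=r^{-1/2}\sum_{i=1}^rS_{\ell-1}(x_i).$$
The finitely many values of $p(S_\ell)$ are rational, and we take $k_\ell\ge2$ to be a common denominator. For uniform $c$ we then have $\mathbb P(c<p(s))=p(s)$ at every value $s$ of $S_\ell$.

An element of $V_\ell$ is a string, ordered as displayed. It contains $r^\ell$ *signs*, and its other coordinates are *coins*. The function $S_\ell$ is the normalized sum of the signs. Write $\bar x$ for $x$ with all signs negated and all coins unchanged.

At level $\ell\ge1$, let $Y_i$ be $r^{-1/2}$ times a sum of $r-i$ independent copies of $S_{\ell-1}$, and define
$$p_i(w)=\mathbb E\,p(w+Y_i),\qquad F_i(w)=\mathbb E\,F(w+Y_i)\qquad(0\le i\le r).$$
The function $p_i$ is $1$-Lipschitz with values in $[0,\alpha^{-2}]$, and $F_i$ satisfies the derivative bounds of $F$.

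**Relabelling:** We define maps $T_{\ell,a}:V_\ell\to V_\ell$ for $a\ge0$. The parameter $a$ records the probability of negation already committed to enclosing blocks.

If $\ell=0$ or $a>\beta$, let $T_{\ell,a}$ be the identity. Otherwise, given $x=(x_1,\dots,x_r,c)$, start from $w_0=0$ and set, for $i=1,\dots,r$,
$$a_i=a+p_i(w_{i-1})+\zeta,\qquad y_i=T_{\ell-1,a_i}(x_i),$$
$$\xi_i=S_{\ell-1}(y_i),\qquad w_i=w_{i-1}+r^{-1/2}\xi_i.$$
Say that a *flip* occurs if $\max_i|\xi_i|\le r^{1/4}$ and $c<p(w_r)$. Put
$$T_{\ell,a}(x)=\begin{cases}(\bar y_1,\dots,\bar y_r,c)&\text{if a flip occurs,}\\ (y_1,\dots,y_r,c)&\text{otherwise.}\end{cases}$$

By induction, every $T_{\ell,a}$ is a bijection. Indeed, $a_i$ depends only on $y_1,\dots,y_{i-1}$, so the $x_i$ can be recovered successively from the $y_i$. The last step is an involution, because the flip condition is invariant under negating all signs.

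Now let $x$ be uniform. Given $x_1,\dots,x_{i-1}$, the string $y_i$ is uniform. Hence $\xi_i$ is independent of these blocks and distributed as $S_{\ell-1}$. In particular $w_r$ is a normalized sum of at least $r$ independent signs, and Berry–Esseen gives
$$|\mathbb Ep(w_r)-q|\le\zeta^2.\tag{5}$$

### B.3 The Two Chains Are Close

**Lemma B.1.** *For all $\ell,a,j$, and conditionally on any value of the first $j$ coordinates of $x$, the first $j$ coordinates of $T_{\ell,a}(x)$ take one particular value except with probability at most $(3\beta-a)_+$.*

*Proof.* We use induction on $\ell$. The claim is trivial for the identity map, for $j=0$, and when $j$ is the full length. Otherwise $a\le\beta$, and coordinate $j$ lies in some block $x_i$.

The conditioning determines $y_1,\dots,y_{i-1}$ and $a_i$, and $a_i\le3\beta$. By induction, the relevant prefix of $y_i$ takes one value except with probability at most $3\beta-a_i$.

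Given all of $x_1,\dots,x_i$, the probability of a flip is at most
$$1_{\{|\xi_i|\le r^{1/4}\}}\,p_i(w_i)\le p_i(w_{i-1})+\zeta=a_i-a.$$
The same bound therefore holds given only the first $j$ coordinates. The two exceptional probabilities add up to at most $3\beta-a$. ∎

Let $E_j$ be the conditional expectation given the first $j$ coordinates of $x$. Let $\tilde E_j$ be the one given the first $j$ coordinates of $T_{\ell,0}(x)$.

For fixed $j$, all cells of both partitions have the same size. So the matrix $O$ of inner products between their normalized indicators is doubly stochastic. By Lemma B.1, every row has an entry at least $1-3\beta>1/2$. These entries must lie in distinct columns. Thus
$$O=(1-3\beta)P+3\beta K$$
with $P$ a permutation matrix and $K$ doubly stochastic, and $\sigma_{\min}(O)\ge1-6\beta$. The principal angle formula for projections of equal rank gives
$$\|E_j-\tilde E_j\|^2=1-\sigma_{\min}(O)^2\le12\beta<\varepsilon^2.\tag{6}$$

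### B.4 The Energy Moves to the Coins

On each $V_\ell$, consider the orthogonal projection
$$\Pi=\sum_{j\text{ a sign coordinate}}(E_j-E_{j-1}).$$
Put $g_{\ell,a}=S_\ell\circ T_{\ell,a}$ and $e_\ell(a)=\|\Pi g_{\ell,a}\|^2\le1$.

**Lemma B.2.** *With $\kappa=2\alpha^2q$, we have for all $\ell\ge0$ and $a\ge0$*
$$e_\ell(a)\le(1-\kappa)^\ell+\frac{3}{\alpha^2\beta}+\frac a\beta.$$

*Proof.* We first derive a recursion for $\ell\ge1$ and $a\le\beta$.

*Linearization.* We have $g_{\ell,a}=w_r(1-2\cdot1_{\rm flip})$. Averaging over the final coin does not change the image under $\Pi$, and yields
$$F(w_r)+2w_rp(w_r)\,1_{\{\max_i|\xi_i|>r^{1/4}\}}.$$
By Hoeffding, the second term has norm at most $(2re^{-\sqrt r/2})^{1/2}\le\zeta$.

The sequence $F_i(w_i)$ is a martingale ending at $F(w_r)$. It starts at $0$ because $F$ is odd. Put $h_i=F_i'(w_{i-1})$. By Taylor's theorem, the $i$-th increment equals
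$$r^{-1/2}h_i\xi_i+R_i-\mathbb E[R_i\mid x_1,\dots,x_{i-1}],\qquad|R_i|\le\frac{3\xi_i^2}{2r}.$$
The centered remainders are orthogonal, so their sum has squared norm at most $27/(4r)\le\zeta^2$. With $H=r^{-1/2}\sum_ih_i\xi_i$, we obtain
$$\|F(w_r)-H\|\le\zeta,\qquad\|\Pi g_{\ell,a}\|\le\|\Pi H\|+2\zeta.\tag{7}$$

*Gain.* On the support of $p$ we have $s^2\ge\alpha^2$, so
$$\|F(w_r)\|^2=1-4\,\mathbb E\big[w_r^2p(w_r)(1-p(w_r))\big]\le1-3\alpha^2\,\mathbb Ep(w_r).$$
By (5), (7) and $\zeta\le q/10$,
$$\frac1r\sum_i\mathbb Eh_i^2=\|H\|^2\le1-2.7\alpha^2q+3\zeta\le1-\kappa.\tag{8}$$
In particular $\kappa\le1$.

*Cost.* Since $p_i$ is $1$-Lipschitz and $\mathbb Ep_i(w_i)=\mathbb Ep(w_r)$, we have $\mathbb Ep_i(w_{i-1})\le q+2\zeta^2$. Using $|h_i|\le2$,
$$\frac1r\sum_i\mathbb E\big[h_i^2(a_i-a)\big]\le4(q+2\zeta^2+\zeta)\le5q.\tag{9}$$

*Recursion.* If coordinate $j$ lies in block $x_i$, then
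$$(E_j-E_{j-1})H=r^{-1/2}h_i\,(E_j-E_{j-1})\xi_i.$$
This is because earlier terms of $H$ are already determined, while later terms have conditional mean zero. Given the earlier blocks, $h_i$ and $a_i$ are fixed and $\xi_i=g_{\ell-1,a_i}(x_i)$. Summing over sign coordinates gives
$$\|\Pi H\|^2=\frac1r\sum_i\mathbb E\big[h_i^2\,e_{\ell-1}(a_i)\big].$$
As $\|H\|\le1$ and $4\zeta+4\zeta^2\le q$, (7) implies
$$e_\ell(a)\le\frac1r\sum_i\mathbb E\big[h_i^2\,e_{\ell-1}(a_i)\big]+q.\tag{10}$$

Now argue by induction on $\ell$. The lemma is trivial if $\ell=0$ or $a>\beta$. Otherwise, insert the bound for $\ell-1$ into (10) and use (8) and (9):
$$e_\ell(a)\le(1-\kappa)\Big[(1-\kappa)^{\ell-1}+\frac3{\alpha^2\beta}+\frac a\beta\Big]+\frac{6q}\beta.$$
Since $6q/\beta=\kappa\cdot3/(\alpha^2\beta)$, the claim follows. ∎

### B.5 Assigning the Frequencies

Take $\ell=\lceil1/q\rceil$ and $g=g_{\ell,0}$. Then $(1-\kappa)^\ell\le e^{-2\alpha^2}$, so
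$$\|\Pi g\|^2\le\frac4{\alpha^2\beta}=\frac{64}{\alpha^2\varepsilon^2}.\tag{11}$$
The number of signs is $r^\ell\le\exp\exp(C_1\alpha^2)$ for an absolute constant $C_1$.

Given $n$, let $\alpha=\lfloor(C_1^{-1}\log\log n)^{1/2}\rfloor$. If $\alpha<8/\varepsilon$, the bound in Theorem 3.2 is at least one for a suitable absolute $C$. In that case take two copies of a two-node graph with nonzero eigenvalue $\sigma_1$, and $g=(1,-1)$.

Otherwise the construction applies and has at most $n$ signs. Give the $k$-th sign the frequency $\sigma_k$. Give any coins that follow it, up to the next sign, the frequency $\tau_k$. These frequencies are nondecreasing along the string, so (3) defines $L$ from $(E_j)$ and $\tilde L$ from $(\tilde E_j)$.

Part 1 follows from (4) and (6). The signal $g$ is the normalized sum of the sign coordinates of the uniform string $T_{\ell,0}(x)$, which proves part 3. The sign in position $j$ of this string lies in the range of $\tilde E_j-\tilde E_{j-1}$, so $1_\Sigma(\tilde L)g=g$. Finally $1_\Sigma(L)=\Pi$, and (11) completes part 2. ∎

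## C Proof of Theorem 4.1

Write $\omega=\omega_\psi(\varepsilon)$. All graphs used in this proof have equal node weights.

**Step 1: Two elementary bounds.** For $\sigma,\tau>0$ we claim
$$|\psi(\sigma)-\psi(\tau)|\le\omega\quad\text{if }|\log(\sigma/\tau)|\le\varepsilon,\tag{12}$$
$$|\psi(\sigma)-\psi(\tau)|\le\omega/\varepsilon\quad\text{in all cases.}\tag{13}$$

For (12), take two-node graphs with nonzero eigenvalues $\sigma$ and $\tau$. Their distance is $\sup_t|e^{-t\sigma}-e^{-t\tau}|\le|\log(\sigma/\tau)|/e$.

For (13), assume $\sigma<\tau$ and use (3) with $m=2$ and frequencies $\sigma,\tau$. Let $E_1,\tilde E_1$ come from two bisections of a large set. Then
$$\psi(L)-\psi(\tilde L)=(\psi(\sigma)-\psi(\tau))(E_1-\tilde E_1).$$
Here $\|E_1-\tilde E_1\|=\sqrt{1-\varrho^2}$, where $\varrho$ is the correlation of the $\pm1$ indicators of the bisections. These values are dense in $[0,1]$. Let them increase to $\varepsilon$ and use (4).

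If $\omega=0$, then $\psi$ is constant on $(0,\infty)$ and we are done. Otherwise rescale so that $\omega=1$. It suffices to achieve the error $\frac12+3\delta$.

**Step 2: Few large oscillations.** Choose $n$ with $C/(\varepsilon^3\log\log n)\le\delta$. Suppose that $2n$ interlaced frequencies satisfy $\psi(\sigma_k)\ge b$ and $\psi(\tau_k)\le a$. By (13), also $\psi(\sigma_k)\le a+1/\varepsilon$. Theorem 3.2 then gives
$$1\ge\langle g,\psi(\tilde L)g\rangle-\langle g,\psi(L)g\rangle\ge b-a-\delta.\tag{14}$$

Call a subinterval of $(0,\infty)$ *calm* if $\sup\psi-\inf\psi\le1+3\delta$ on it. An interval that is not calm contains a point with $\psi\le a$ and a point with $\psi\ge a+1+2\delta$, for some $a\in\delta\mathbb Z$. By (13), at most $2+1/(\varepsilon\delta)$ values of $a$ can occur.

If $2n$ disjoint intervals shared the same $a$, choosing high and low points from them alternately would contradict (14). So every family of disjoint non-calm intervals has fewer than
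$$K=2n\Big(2+\frac1{\varepsilon\delta}\Big)$$
members.

**Step 3: A cover by overlapping calm intervals.** For $k\in\mathbb Z$, put $B_k=[e^{k\varepsilon/2},e^{(k+1)\varepsilon/2})$. Let $B(k,l)$ be the union of $B_k,\dots,B_l$, with infinite endpoints allowed.

By (12), each $B(k,k+1)$ is calm. By Step 2, $B(-\infty,k_1)$ is calm for some $k_1$. Given $k_i$, stop if $B(k_i,\infty)$ is calm. Otherwise let $k_{i+1}>k_i$ be maximal such that $B(k_i,k_{i+1})$ is calm.

The intervals $B(k_i,k_{i+1}+1)$ are not calm, and those with $i\equiv1\pmod3$ are disjoint. The process therefore stops at some $k_m$ with $m\le3K+1$.

Set $k_0=-\infty$ and $k_{m+1}=\infty$. Let $c_i$ be the average of $\sup\psi$ and $\inf\psi$ over $B(k_i,k_{i+1})$. On this interval, $|\psi-c_i|\le(1+3\delta)/2$. Consecutive intervals overlap, so $|c_i-c_{i-1}|\le4$.

**Step 4: Replacing steps by heat kernels.** Fix a continuous $\chi:[0,\infty]\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[e^{\varepsilon/2},\infty]$. Put
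$$\phi_0(\lambda)=c_0+\sum_{i=1}^m(c_i-c_{i-1})\,\chi(e^{-k_i\varepsilon/2}\lambda).$$
On $B_{k_i}$ this is a convex combination of $c_{i-1}$ and $c_i$. On $B_k$ with $k_i<k<k_{i+1}$ it equals $c_i$. Hence $\|\psi-\phi_0\|_\infty\le(1+3\delta)/2$.

By Weierstrass' theorem, some polynomial in $e^{-\lambda}$ is uniformly within $\delta/(12K+4)$ of $\chi$. It depends only on $\varepsilon$ and $\delta$. Substituting it for $\chi$ changes $\phi_0$ by at most $\delta$. In the resulting sum, the number of nonconstant exponentials and the absolute sum of their coefficients are bounded in terms of $\varepsilon$ and $\delta$. ∎

## D Proof of Theorem 4.3

The upper bound is (1), which also holds for directed graphs. Suppose now that $\omega=\omega^{\rm dir}_\psi(\varepsilon)<\infty$. Then $\psi$ is bounded, by (13).

Fix $\lambda_1,\dots,\lambda_m>0$ and $c_1,\dots,c_m\in\mathbb R$. The nodes, all of weight one, are a set $U$ of size $R$, the indices $1,\dots,m$, and two further nodes $\pm$. Let $\Lambda>\max_i\lambda_i$ and $\gamma=m/\sqrt{2R}$. The only nonzero edge weights are
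$$A_{ui}=\tilde A_{ui}=\frac\Lambda m\quad(u\in U),\qquad A_{i\pm}=\frac{\lambda_i}2,\qquad\tilde A_{i\pm}=\lambda_i\Big(\frac12\pm\gamma c_i\Big).$$
They are nonnegative for large $R$.

The two Laplacians share the following eigenvectors:

- the constants, with eigenvalue $0$;
- all vectors supported on $U$, with eigenvalue $\Lambda$;
- $z_i=e_i+\frac{\Lambda}{m(\Lambda-\lambda_i)}\mathbb 1_U$, with eigenvalue $\lambda_i$.

These span $v^\perp$, where $v=e_+-e_-$. Furthermore,
$$Lv=0,\qquad\tilde L\Big(v+2\gamma\sum_ic_i\big(e_i+\tfrac1m\mathbb 1_U\big)\Big)=0.$$
So both Laplacians are diagonalizable with real spectrum.

Let $h$ be bounded with $h(0)=0$. The operator $h(L)-h(\tilde L)$ vanishes on $v^\perp$ and maps $v$ to
$$2\gamma\sum_ic_i\Big(h(\lambda_i)z_i-\frac{h(\Lambda)\lambda_i}{m(\Lambda-\lambda_i)}\mathbb 1_U\Big).$$
Consequently, as $R,\Lambda\to\infty$,
$$\|h(L)-h(\tilde L)\|=\Big|\sum_ic_ih(\lambda_i)\Big|+O\big(\|h\|_\infty(R^{-1/2}+\Lambda^{-1})\big),$$
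with an implied constant independent of $h$.

Apply this to $h(\lambda)=e^{-t\lambda}-1$, uniformly in $t$, and to $h=\psi-\psi(0)$. Rescaling the $c_i$ gives
$$\Big|\sum_ic_i(\psi(\lambda_i)-\psi(0))\Big|\le\frac\omega\varepsilon\,\sup_{t\ge0}\Big|\sum_ic_i(e^{-t\lambda_i}-1)\Big|.$$

The functions $t\mapsto e^{-t\lambda}-1$ lie in $C_0((0,\infty])$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $(0,\infty]$, of total variation at most $\omega/\varepsilon$, such that
$$\psi(\lambda)-\psi(0)=\int(e^{-t\lambda}-1)\,d\nu(t)\qquad(\lambda>0).$$
Letting $\lambda\to0$ and using continuity at zero shows that $\nu(\{\infty\})=0$. Thus $\psi\in\mathcal L$ and $\varepsilon\|\psi\|_{\mathcal L}\le\omega$. ∎

## E Proof of Theorem 4.4

ReLU is $1$-Lipschitz. So is $\Omega$, by Cauchy–Schwarz, because the total node weight is one.

Assume condition 2. Each $\psi_i$ is bounded, and transferable by (2). By induction over the layers, the hidden features are bounded independently of the graph, and their differences tend to zero uniformly with $\varepsilon$. This is the argument of [LTF, Theorem E.1], and it gives condition 1.

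Suppose instead that condition 2 fails for $\psi=\psi_i$. Then $\psi$ has no limit at one end of $(0,\infty)$. Its cluster values at that end form a nondegenerate interval, so they include $a,b$ with $|a|\ne|b|$.

Fix $\varepsilon,\delta\in(0,1)$. Choose interlaced frequencies with $|\psi(\sigma_k)-b|\le\delta$ and $|\psi(\tau_k)-a|\le\delta$. For large $n$, Theorem 3.2 provides graphs with $d(L,\tilde L)<\varepsilon$ and
$$\|\psi(\tilde L)g-bg\|\le\delta,\qquad\|\psi(L)g-ag\|\le2\delta.$$
The distribution of $g$ is symmetric. Hölder's inequality and $\mathbb Eg^4\le3$ give $\mathbb E|g|\ge1/\sqrt3$. The two readouts of the one-layer network $\mathrm{ReLU}(\psi(\cdot)g)$ therefore differ by at least
$$\frac{\big||a|-|b|\big|}{2\sqrt3}-3\delta.$$
As $\varepsilon$ and $\delta$ are arbitrary, condition 1 fails. ∎

## F Proof of Proposition 5.1

Appendix C uses only graphs with equal node weights, which we may take to be one. Given such a pair $L,\tilde L$ on $N$ nodes, it suffices to find pairs of connected simple graphs with
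$$\limsup_m d(L_m,\tilde L_m)\le d(L,\tilde L),\qquad\liminf_m\|\psi(L_m)-\psi(\tilde L_m)\|\ge\|\psi(L)-\psi(\tilde L)\|.\tag{15}$$

For large $m$, replace each node by an $m$-clique. Join the cliques of $u\ne v$ by $\lfloor mA_{uv}\rfloor$ edges, taken from $\lceil A_{uv}\rceil$ disjoint perfect matchings. Let $J$ be the isometry $(Jx)_{(u,i)}=x_u/\sqrt m$, and put $Q=I-JJ^*$. Then
$$L_m=mQ+K_m,\qquad0\preceq K_m\preceq bI,\qquad J^*K_mJ\to L,$$
with $b$ independent of $m$. Do the same for $\tilde L$, with a common $b$.

By Weyl's inequality, $L_m$ has $N$ eigenvalues in $[0,b]$, and all others are at least $m$. Let $P_m$ be the spectral projection onto the former. On its range, $m\|Qx\|^2\le b\|x\|^2$. Since the ranks agree, $\|P_m-JJ^*\|\to0$. Using $\|L_mP_m\|\le b$ and $J^*L_m=J^*K_m$, we obtain
$$L_mP_m=JJ^*K_mP_m+o(1)=JLJ^*+o(1).$$

In particular, the new graphs are eventually connected. Their low spectra, and the spectra of $L$ and $\tilde L$, lie in a fixed set $\{0\}\cup[c,b]$ with $c>0$. Polynomial approximation gives
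$$\|h(L_m)P_m-Jh(L)J^*\|\to0\tag{16}$$
for every continuous $h$ on this set. The convergence is uniform over bounded equicontinuous families, and hence over the functions $e^{-t\lambda}$ with $t\ge0$.

For $t\ge m^{-1/2}$, the high eigenvalues contribute at most $e^{-\sqrt m}$ to either diffusion flow. For $t\le m^{-1/2}$, Duhamel's formula bounds the difference of the flows by $t\|K_m-\tilde K_m\|\le2bm^{-1/2}$. Together with (16), this proves the first part of (15).

The second part follows from (16) with $h=\psi$, since
$$P_m\big(\psi(L_m)-\psi(\tilde L_m)\big)\tilde P_m=J\big(\psi(L)-\psi(\tilde L)\big)J^*+o(1).\qquad∎$$
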